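\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{recoverystub}{Lemma~\ref{lem:recovery}}
\newtheorem*{labelstub}{Lemma~\ref{lem:label}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\Ptime}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}

\begin{document}

\title{Deadlines and Budgets when Hiring for Complex Projects: a Sharp Threshold at Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To finish a project of $q$ indivisible tasks on time, a client hires agents who differ in their speeds and in the fixed salaries they charge; in scheduling this is called machine activation. A known polynomial-time algorithm overruns the deadline by a factor of at most $2$ and the budget by a factor of at most $1+\ln q$. What does it cost to be slightly less late? We prove that, unless $\Ptime=\NP$, every fixed deadline factor below $2$ forces a polynomial budget factor, even when all salaries are equal. If $n_+$ agents charge a salary and the others work for free, even the factor $n_+^{1-\delta}$ is out of reach. Previously, hardness up to the factor $2$ was known under an almost-exponential time hypothesis. We also study tasks with two possible lengths that do not depend on which qualified agent does them. Without a budget, the factor $2$ can be beaten in this case. We show that beating it with a polylogarithmic budget factor is NP-hard.
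\end{abstract}

\section{Introduction}

Suppose that a client wants a large project done by a given date and for a given sum of money. The project splits into many tasks. Each potential subcontractor (an agent) is fast at some tasks, slow at others, and unable to do the rest, and each asks a fixed fee for joining. A small team is cheap but late, and a large one is punctual but expensive.

Skowron, Rzadca, and Datta~\cite{SRD} study how strategic agents form teams and bid in such a market. Their algorithms for winning teams all rest on one subroutine, which finds a team that meets both the deadline and the budget. For fixed fees they call this problem \textsc{FFTPS}. They prove that the two constraints cannot both be approximated within constant factors, and they pose the approximability of \textsc{FFTPS} as an open problem.

The same problem was introduced by Khuller, Li, and Saha~\cite{KLS} as \emph{machine activation}, to model the choice of servers to switch on in a data center. For a project with $q$ tasks, their greedy algorithm exceeds the deadline by a factor of at most $2$ and the budget by a factor of at most $1+\ln q$. The second factor is asymptotically optimal, because the problem contains set cover~\cite{KLS,SRD,DS}. The first is inherited from makespan minimization on unrelated machines, which is the same problem with no budget. There, Lenstra, Shmoys, and Tardos~\cite{LST} gave a $2$-approximation and proved NP-hardness below $3/2$.

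Our main result is that \emph{it is NP-hard to improve the factor $2$, even if the budget may be exceeded by a polynomial factor}. Thus, if $\Ptime\ne\NP$, the achievable budget factor jumps from logarithmic to at least polynomial as soon as the deadline factor drops below $2$. In terms of the number $n_+$ of agents who charge a salary, we exclude the factor $n_+^{1-\delta}$, while hiring everybody whose fee fits in the budget loses a factor of at most $n_+$.

The closest earlier result is the recent theorem of Azar, Panigrahi, and Vardi~\cite{APV}. They exclude a polynomial-time $(2-\eps)$-approximation of the makespan on unrelated machines under the Almost-Exponential Time Hypothesis, which says that 3SAT cannot be solved in time $2^{n^{1-\gamma}}$ for any $\gamma>0$. For general instances their conclusion is stronger than ours, since it covers every budget factor, and so is their assumption. We need only $\Ptime\neq\NP$. As our reduction runs in polynomial time, it also excludes quasi-polynomial algorithms unless NP has them.

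Our second result concerns instances for which no lower bound of $2$ on the makespan alone can hold. In \emph{restricted assignment}, a task takes the same time for all the agents able to do it. Following Svensson~\cite{Sve}, Jansen and Rohwedder~\cite{JR} approximated the makespan of such instances within $11/6+\eps$ in quasi-polynomial time. For two task lengths, Chakrabarty, Khanna, and Li~\cite{CKL} obtained a constant factor below $2$ in polynomial time. We show that the budget moves the threshold back to $2$: below it, no polylogarithmic budget factor is possible unless $\Ptime=\NP$.

Both proofs use the fact that an agent who accepts a long task must pass on some of her short ones. This effect is familiar from integrality gaps~\cite{VW} and from max-min allocation~\cite{BCG,CCK}. It turns hiring into a variant of the minimum monotone satisfying assignment problem~\cite{ABMP,DSa}. The difficulty is that a late team has to satisfy only an $\eps$ fraction of the inputs of each conjunction, so hardness for ordinary monotone circuits does not suffice. Our main construction does not use the PCP theorem. It borrows the sum-check protocol~\cite{LFKN}, the extraction of a folded vector from a tree of transcripts~\cite{BCCGP}, and list recovery of folded Reed--Solomon codes~\cite{GR,GUV}; its last step resembles Umans's use of dispersers~\cite{Uma}. The main new step is to replace the cryptographic commitment of~\cite{BCCGP} by short fingerprints that are binding because the budget is small.

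Table~\ref{tab:summary} lists the bounds. Two proofs that adapt known arguments are deferred to the appendix.

\begin{table}[t]
\small
\caption{Budget factors for polynomial-time algorithms with a fixed deadline factor $\alpha$. There are $n$ agents, $n_+$ of them paid, and $q$ tasks; $\eps,\delta\in(0,1)$ are arbitrary constants and $c_0>0$ is an absolute constant. Negative results assume $\Ptime\neq\NP$, except the one marked $\dagger$, which assumes that NP has no quasi-polynomial algorithms. The one marked $\Diamond$ uses salaries $0$ and $1$, and the others hold for unit salaries.}
\label{tab:summary}
\begin{center}
\begin{tabular}{l|c|l|l}
instances & $\alpha$ & budget factor & source\\ \hline
both classes below & $\ge 2$ & $1+\ln q$ achievable & \cite{KLS}\\
 & & $(1-\delta)\ln q$ excluded & \cite{KLS,SRD,DS}\\ \hline
arbitrary speeds & $2-\eps$ & $(n+q)^{c_0\eps}$ excluded & Theorem~\ref{thm:main}\\
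 & & $n_+^{1-\delta}$ excluded $\Diamond$ & Theorem~\ref{thm:main}\\ \hline
restricted, two lengths & $2-\eps$ & $\mathrm{polylog}(n+q)$ excluded & Theorem~\ref{thm:restricted}\\
 & & $2^{\log^{1-\delta}(n+q)}$ excluded $\dagger$ & Theorem~\ref{thm:restricted}
\end{tabular}
\end{center}
\end{table}

\section{Teams, Deadlines, and Budgets: a Formal Model}\label{sec:model}

There is a set $N$ of $n$ agents and a set $\mathcal{T}$ of $q$ tasks. Agent $i$ needs time $s_{i,j}$ for task $j$, where $s_{i,j}$ is a positive rational number or $\infty$. She charges a salary $\phi_i\ge 0$, whatever her workload. She is \emph{paid} if $\phi_i>0$, and $n_+$ is the number of paid agents. (In~\cite{SRD} every agent is paid. Among our theorems, only Theorem~\ref{thm:main}(a) uses unpaid agents, who can be thought of as the client's own staff.)

A \emph{team} is a set $N'\subseteq N$ of hired agents together with an assignment $\Phi\colon\mathcal{T}\to N'$. Its \emph{cost} is $\sum_{i\in N'}\phi_i$, and its \emph{makespan} is $\max_{i\in N'}\sum_{j\colon \Phi(j)=i}s_{i,j}$.

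\begin{problem}[\textsc{FFTPS}]
Given the agents, the tasks, a deadline $d$, and a budget $v$, find a \emph{feasible} team, that is, a team of makespan at most $d$ and cost at most $v$.
\end{problem}

An \emph{$(\alpha,\beta)$-approximation} is a polynomial-time algorithm that, whenever a feasible team exists, returns a team of makespan at most $\alpha d$ and cost at most $\beta v$. An instance is \emph{restricted} if every task $j$ has a length $s_j$ such that $s_{i,j}\in\{s_j,\infty\}$ for all $i$. The following observation provides a benchmark for our lower bounds.

\begin{proposition}\label{prop:trivial}
Consider a class of instances closed under deleting agents. If the makespan can be approximated within $\alpha$ on this class in polynomial time, then the class has an $(\alpha,n_+)$-approximation.
\end{proposition}
\begin{proof}
Agents with $\phi_i>v$ belong to no feasible team. Delete them, hire all the others, and run the makespan algorithm.
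\end{proof}

\section{Delegation of Tasks as a Game}\label{sec:games}

We describe our instances by games between a prover and a challenger. The prover first buys a set of tokens. She then makes moves, the challenger answers each move with a challenge, and she wants the play to end at a token that she owns.

\begin{definition}
A \emph{challenge game} $\Gamma$ has a finite set $\Omega$ of \emph{tokens} and a finite set of \emph{positions}, some of which are \emph{starting} positions. Each position has its own finite, possibly empty, set of \emph{moves}. A move $\mu$ has $k_\mu\ge1$ \emph{challenges}, and each challenge has an \emph{outcome}. Either all the outcomes of $\mu$ are positions, or all are tokens, in which case $\mu$ is \emph{final}. No sequence of moves and challenges returns to a position. The size $|\Gamma|$ is the total number of tokens, positions, and challenges.
\end{definition}

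We use two notions of success. The first corresponds to a punctual team, and the second to a late one.

\begin{definition}
A \emph{plan} is a set $\Pi$ of positions with one chosen move for each, satisfying the following condition. List the starting positions and the outcomes of all the challenges of the chosen non-final moves; then every listed position belongs to $\Pi$, and none is listed twice. A set $S\subseteq\Omega$ \emph{supports} the plan if it contains all the outcomes of the chosen final moves.
\end{definition}

\begin{definition}
A set $S\subseteq\Omega$ \emph{$\eps$-wins} at a token if it contains that token. It $\eps$-wins at a position if this position has a move $\mu$ such that $S$ $\eps$-wins at the outcomes of at least $\eps k_\mu$ challenges of $\mu$. It $\eps$-wins $\Gamma$ if it $\eps$-wins at every starting position.
\end{definition}

\begin{lemma}\label{lem:project}
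Let $\Gamma$ be a challenge game, $W=|\Gamma|$, and $\eps\in(0,1)$. In polynomial time one can construct two projects $I_0$ and $I_1$, with deadline $1$, that have the following properties.
\begin{enumerate}
\item[(a)] In $I_0$ the salaries are $0$ and $1$, and $n_+=|\Omega|$. If $S$ supports a plan, some team of cost at most $|S|$ has makespan at most $1$. If a team of cost $K$ has makespan at most $2-\eps$, some set of at most $K$ tokens $\eps$-wins $\Gamma$.
\item[(b)] In $I_1$ all the salaries are $1$, and $n+q\le 2W^2$. If $S$ supports a plan, some team of cost at most $W(|S|+1)$ has makespan at most $1$. If a team of cost $K$ has makespan at most $2-\eps$, some set of at most $2K/(\eps W)$ tokens $(\eps/2)$-wins $\Gamma$.
\item[(c)] If all the moves are final and have the same number of challenges, then $I_1$ is restricted and has two task lengths.
\end{enumerate}
\end{lemma}
\begin{proof}
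We start with $I_1$. There is an agent for every move, and there are $W$ agents $(\omega,1),\dots,(\omega,W)$ for every token $\omega$. The tasks are as follows, with all unspecified times infinite.
\begin{itemize}
\item Every starting position $\rho$ has a task that takes time $1$ for each move of $\rho$.
\item A non-final move $\mu$ \emph{owns} one task for each of its challenges. The task takes time $1/k_\mu$ for $\mu$, and time $1$ for each move of the outcome of this challenge.
\item A final move $\mu$ \emph{owns} $W$ tasks for each of its challenges. If the outcome is $\omega$, the $a$-th of them takes time $1/(k_\mu W)$ both for $\mu$ and for $(\omega,a)$.
\end{itemize}
Every move needs time exactly $1$ for all of its own tasks. The bound on $n+q$ and part (c) are immediate.

Suppose that $S$ supports a plan. Hire all the moves and all the agents $(\omega,a)$ with $\omega\in S$. Moves that are not chosen keep their own tasks. The task of a starting position goes to its chosen move. A chosen move gives away all of its own tasks, each to the chosen move of the corresponding outcome or to the corresponding agent $(\omega,a)$. Since no position is listed twice, a chosen move receives at most one task. An agent $(\omega,a)$ receives at most $W$ tasks, each taking time at most $1/W$. So the makespan is at most $1$.

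Now take a team of cost $K$ and makespan at most $2-\eps$. Let $S$ consist of the tokens with at least $\eps W/2$ hired agents, so that $|S|\le 2K/(\eps W)$. Call a move \emph{busy} if it processes a task that it does not own. Such a task takes time $1$, so a busy move gives away at least an $\eps$ fraction of its own tasks.

We show by backward induction that $S$ $(\eps/2)$-wins at the position of every busy move $\mu$. If $\mu$ is final, a challenge with outcome outside $S$ lets $\mu$ give away fewer than $\eps W/2$ tasks. Hence at least an $\eps/2$ fraction of its challenges have outcomes in $S$. If $\mu$ is not final, then at least $\eps k_\mu$ of its challenges lead to positions that have a busy move, and the inductive hypothesis applies. Every starting position has a busy move, which proves (b).

In $I_0$ the moves have salary $0$, and each token $\omega$ is a single agent with salary $1$. A challenge of a final move $\mu$ with outcome $\omega$ gives a single task, which takes time $1/k_\mu$ for $\mu$ and $1/W$ for $\omega$. The other tasks are unchanged. A plan yields a team exactly as before. For the converse, let $S$ be the set of hired tokens. At least $\eps k_\mu$ challenges of a busy final move $\mu$ have outcomes in $S$, and the same induction shows that $S$ $\eps$-wins $\Gamma$.
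\end{proof}

\section{Agents with Arbitrary Speeds}\label{sec:unrelated}

In this section we prove our main result. We first derive it from a statement about challenge games, and then we construct and analyze the games.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that the following holds for all fixed $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is $\kappa>0$ such that, for instances with salaries $0$ and $1$, it is NP-hard to distinguish between two cases: some team of cost at most $n_+^{\delta}$ has makespan at most $d$; or every team of makespan at most $(2-\eps)d$ costs at least $\kappa n_+$. Unless $\Ptime=\NP$, there is no $(2-\eps,\,n_+^{1-\delta})$-approximation.
\item[(b)] Unless $\Ptime=\NP$, there is no $(2-\eps,\,(n+q)^{c_0\eps})$-approximation, even if all the salaries are equal to $1$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:trivial}, raising the exponent in (a) to $1$ would prove that the makespan alone cannot be approximated within $2-\eps$ unless $\Ptime=\NP$.

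We reduce from \textsc{Exact Cover}, which is NP-complete~\cite{Karp}: given a family of subsets of a finite universe, decide whether some subfamily covers every element exactly once.

\begin{theorem}\label{thm:game}
Fix $\eps\in(0,1)$ and positive integers $b$ and $p_0$. There is a polynomial-time algorithm that maps an instance of \textsc{Exact Cover} to a prime $p\ge p_0$ and a challenge game $\Gamma$ with $p^b$ tokens, such that:
\begin{enumerate}
\item[(i)] if there is an exact cover, some set of at most $p^3$ tokens supports a plan;
\item[(ii)] otherwise, no set of fewer than $\kappa p^b$ tokens $\eps$-wins $\Gamma$.
\end{enumerate}
Here $\kappa=(\eps/(32b^2))^b$, and $|\Gamma|\le p^{Cb^2/\eps}$ for an absolute constant $C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take $b=\lceil 3/\delta\rceil$ and the project $I_0$ of Lemma~\ref{lem:project}. Then $n_+=p^b$ and $p^3\le n_+^\delta$, which gives the two cases. For the last claim of (a), use $\delta/2$ in place of $\delta$ and set $v=p^3$. For large $p_0$ we have $n_+^{1-\delta}v\le n_+^{1-\delta/2}<\kappa n_+$, so the approximation would tell the cases apart.

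For (b), apply Theorem~\ref{thm:game} with $\eps/2$ and $b=5$, and take the project $I_1$ with $v=2Wp^3$. An exact cover gives a feasible team. If there is no exact cover, every team of makespan at most $2-\eps$ costs at least $\eps\kappa Wp^5/2$, which exceeds $pv$ for large $p_0$. Finally, $n+q\le 2W^2\le p^{1/(c_0\eps)}$ for a suitable absolute constant $c_0$, so $(n+q)^{c_0\eps}\le p$.
\end{proof}

\subsection{Fingerprints and Folding}

Let $\F$ be the field with $p$ elements, and let $\gamma$ generate its multiplicative group $\F^*$. We identify a vector $(y_0,y_1,\dots)$ over $\F$ with the polynomial $y_0+y_1X+\cdots$. The \emph{fingerprint} of width $m$ of a polynomial $y$ at a \emph{seed} $r\in\F^*$ is
\[
H^m_r(y)=\bigl(y(r),\,y(\gamma r),\,\dots,\,y(\gamma^{m-1}r)\bigr)\in\F^m .
\]
This map is linear, and it respects products if we multiply in $\F^m$ coordinatewise. The next lemma says that few polynomials can often have their fingerprints in a given small set. It is a form of the list-recovery bound of Guruswami and Rudra~\cite{GR} (see also~\cite{GUV}), and we include its proof in Appendix~\ref{app:proofs}.

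\begin{lemma}\label{lem:recovery}
Let $m$, $B\le p$, and $D\le p-1$ be positive integers, and let $A\subseteq\F^m$ with $|A|<B^m$. Fewer than $p^m$ polynomials $y$ of degree below $D$ satisfy $H^m_r(y)\in A$ for at least $mBD$ seeds $r$.
\end{lemma}

For a vector $x$ of even length, with first half $x^0$ and second half $x^1$, and for $\lambda\in\F$, we define the \emph{fold}
\[
x[\lambda]=(1-\lambda)x^0+\lambda x^1 .
\]
Any two vectors of half the length are the folds, at two given distinct points, of exactly one $x$. A \emph{form} is a pair $f=(a,a')$ of vectors of equal length. Its value at $x$ is $f(x)=\sum_e (a_ex_e^2+a'_ex_e)$, and its fold is $f[\lambda]=(a[\lambda],a'[\lambda])$. The expression $g_{f,x}(\lambda)=f[\lambda](x[\lambda])$ is a polynomial in $\lambda$, and
\begin{align}
\deg g_{f,x}\le 3,\qquad g_{f,x}(0)+g_{f,x}(1)=f(x). \label{eq:sumcheck}
\end{align}

\subsection{Construction of the Game}

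We fix the constants
\[
m=4b,\qquad u=16m+80,\qquad t=\lceil 2u/\eps\rceil,\qquad k=\lceil 4\cdot 2^t/\eps\rceil .
\]
By adding empty sets, we may assume that the given family has $\ell=2^h$ sets, with $h\ge1$. Let $M$ be $\ell$ plus the size of the universe. We choose the least prime $p\ge p_0$ such that
\begin{align}
p\ge k^h,\qquad \eps p>2^tM,\qquad \frac{m\lceil\sqrt p\,\rceil\,\ell^2}{p-1}\le p^{-1/4}. \label{eq:prime}
\end{align}
Since $k^h=\ell^{\log_2k}$, this prime is polynomially bounded, and both $p$ and $\gamma$ can be found by exhaustive search. Note that $k$, $2^t$, and $h+1$ are at most $p$, and that $m$ and $\ell^2$ are at most $p-1$. We write $H_r$ for $H^m_r$, $[t]$ for $\{1,\dots,t\}$, and $\Lambda$ for $\{0,\dots,k-1\}\subseteq\F$.

We introduce a variable $x_e$ and the equation $x_e^2-x_e=0$ for every set. For every element of the universe, we add the equation saying that the variables of the sets containing it sum to $1$. As $p>\ell$, the solutions in $\F^\ell$ are exactly the exact covers. Write these equations as $f_\nu(x)=e_\nu$, for $0\le\nu<M$, where $f_\nu$ is a form and $e_\nu\in\{0,1\}$. For $\theta\in\F$ let $f^\theta=\sum_\nu\theta^\nu f_\nu$ and $c^\theta=\sum_\nu\theta^\nu e_\nu$.

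Informally, the prover announces fingerprints of a solution and defends the claim $f^\theta(x)=c^\theta$ while $x$ is folded down to a single number. A token is checked only at the very end. To make this one check constrain all the rounds, the fingerprints used on the way are added to a running total $z$.

The set of tokens is $\Omega=\F^b$. The starting positions are the tuples $r=(r_1,\dots,r_t)$ of seeds. For $0\le i\le h$, a position of \emph{level} $i$ is a tuple
\[
(r,\theta,\lambda_0,\dots,\lambda_{i-1};\,w,z,c),
\]
where $\theta,c\in\F$, $\lambda_0,\dots,\lambda_{i-1}\in\Lambda$, and $w,z\in(\F^m)^t$. The part before the semicolon is its \emph{history}. Its \emph{current form} is $f=f^\theta[\lambda_0]\cdots[\lambda_{i-1}]$, which has length $\ell_i=\ell/2^i$. The moves are the following.

\begin{enumerate}
\item At a starting position $r$, a move is any $w\in(\F^m)^t$. The challenges are all $\theta\in\F$, and the outcome is $(r,\theta;\,w,0,c^\theta)$.
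\item At level $i<h$, a move consists of $w^0,w^1\in(\F^m)^t$ and a polynomial $g$ of degree at most $3$, such that $g(0)+g(1)=c$ and
\begin{align}
w_j=w^0_j+H_{r_j}(X^{\ell_{i+1}})\,w^1_j\qquad\text{for all } j\in[t]. \label{eq:split}
\end{align}
The challenges are all $\lambda\in\Lambda$. The outcome has $\lambda$ appended to the history, and its remaining entries are
\begin{align}
w'_j=(1-\lambda)w^0_j+\lambda w^1_j,\quad z'_j=z_j+\lambda H_{r_j}(X^{i\ell})\,w_j,\quad c'=g(\lambda). \label{eq:update}
\end{align}
\item At level $h$, a move is any $\xi\in\F$ such that $f(\xi)=c$ and $w_j=H_{r_j}(\xi)$ for all $j\in[t]$. The challenges are all pairs $(j,s)\in[t]\times\F^*$. The outcome is the token $H^b_s(z_j)$, where $z_j$ is read as a polynomial of degree below $m$.
\end{enumerate}

By~\eqref{eq:prime} there are $p^{O(mt)}$ positions, moves, and challenges, and $mt=O(b^2/\eps)$. This gives the size bound, and the game can be written down in polynomial time.

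The running total has the following meaning. For $x\in\F^{\ell_i}$ and a sequence $\blam\in\Lambda^{h-i}$ we define the \emph{ledger} $L_i(x,\blam)\in\F[X]$ by $L_h=0$ and
\begin{align}
L_i\bigl(x,(\lambda,\blam')\bigr)=\lambda X^{i\ell}x+L_{i+1}\bigl(x[\lambda],\blam'\bigr). \label{eq:ledger}
\end{align}
The ledger $L_i$ is divisible by $X^{i\ell}$, and its degree is below $h\ell\le\ell^2$.

\begin{proof}[Proof of Theorem~\ref{thm:game}(i)]
Let $x$ be a solution. At a starting position the prover plays $w_j=H_{r_j}(x)$. At level $i$, let $y=x[\lambda_0]\cdots[\lambda_{i-1}]$. If $i<h$, she plays the fingerprints of the two halves of $y$ and $g=g_{f,y}$. If $i=h$, she plays $\xi=y$. By linearity and~\eqref{eq:sumcheck}, every position reached has $w_j=H_{r_j}(y)$ and $c=f(y)$, and all these moves are legal. Every history is reached exactly once, so we obtain a plan. At level $h$ we have $z_j=H_{r_j}(L_0(x,\blam))$, where $\blam=(\lambda_0,\dots,\lambda_{h-1})$. The token reached thus depends only on $r_j$, $s$, and $\blam$, and at most $p^2k^h\le p^3$ tokens are needed.
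\end{proof}

\subsection{From Few Tokens to an Exact Cover}

A fingerprint is far too short to determine a vector, so for every tuple of seeds there are collisions that the prover could exploit. However, she buys one set of tokens for all the tuples. We use this set to define a short list of vectors at each level, without reference to the seeds. We then choose seeds that separate the listed vectors, and show that the prover cannot leave the lists.

Fix $S\subseteq\Omega$ with $|S|<\kappa p^b$. Let $Z$ be the set of all $y\in\F^m$ such that $H^b_s(y)\in S$ for at least $\eps(p-1)/2$ seeds $s$. Put $B_0=\lfloor \eps(p-1)/(2bm)\rfloor$. From $p\ge k$ we get $\eps(p-1)\ge2\cdot2^t\ge 2bm$, and so $B_0\ge \eps p/(8bm)$. Hence $|S|<B_0^b$. Lemma~\ref{lem:recovery}, with width $b$, $B=B_0$, and $D=m$, gives $|Z|<p^b$.

The difference set $Z-Z$ therefore has fewer than $p^{2b}\le\lceil\sqrt p\,\rceil^m$ elements. Call a polynomial $y$ of degree below $\ell^2$ \emph{frequent} if $H_r(y)\in Z-Z$ for at least $m\lceil\sqrt p\,\rceil\ell^2$ seeds $r$. By Lemma~\ref{lem:recovery}, there are fewer than $p^m$ frequent polynomials.

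A \emph{fork} at level $i<h$ is a pair $F=(\blam,\blam')$ of sequences in $\Lambda^{h-i}$ whose first entries $\lambda$ and $\lambda'$ differ. For $x\in\F^{\ell_i}$ let
\[
\Delta_F(x)=L_i(x,\blam)-L_i(x,\blam').
\]
The map $\Delta_F$ is injective, because the $\ell_i$ coefficients of $\Delta_F(x)$ starting from that of $X^{i\ell}$ form the vector $(\lambda-\lambda')x$. We set $P_h=\F$ and, for $i<h$,
\begin{align*}
P_i&=\{x\in\F^{\ell_i}: \Delta_F(x)\text{ is frequent for some fork $F$ at level $i$}\},\\
C_i&=\{x\in\F^{\ell_i}: x[\lambda]\in P_{i+1}\text{ for at least two }\lambda\in\Lambda\},\\
V_{i+1}&=P_{i+1}\cup\{x[\lambda]: x\in C_i,\ \lambda\in\Lambda\}.
\end{align*}
We also set $V_0=P_0$. There are at most $k^{2h}\le p^2$ forks at each level, and two folds determine a vector. Thus
\begin{align}
|P_i|\le p^{m+2},\qquad |C_i|\le p^{2m+6},\qquad |V_i|\le p^{2m+8}. \label{eq:sizes}
\end{align}
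The bound on $P_i$ comes directly from $S$ and not from the next level, so these bounds do not deteriorate over the $h$ rounds.

\begin{lemma}\label{lem:seeds}
There is a tuple $r$ of seeds such that every $J\subseteq[t]$ with $|J|=u$ has the following two properties.
\begin{enumerate}
\item[(S1)] For every $i<h$, every $x\in C_i\setminus P_i$, and every fork $F$ at level $i$, there is $j\in J$ with $H_{r_j}(\Delta_F(x))\notin Z-Z$.
\item[(S2)] For every $i\le h$ and all distinct $x,x'\in V_i$, there is $j\in J$ with $H_{r_j}(x)\ne H_{r_j}(x')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the seeds independently and uniformly, and fix $J$. In (S1) the polynomial $\Delta_F(x)$ is not frequent, so by~\eqref{eq:prime} a single seed fails with probability at most $p^{-1/4}$. In (S2) a single seed fails only if it is a root of $x-x'$, which has probability at most $\ell/(p-1)\le p^{-1/4}$. Each requirement is therefore violated with probability at most $p^{-u/4}=p^{-4m-20}$.

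By~\eqref{eq:sizes}, (S1) has at most $h\cdot p^{2m+6}\cdot p^2\le p^{2m+9}$ requirements, and (S2) has at most $(h+1)p^{4m+16}\le p^{4m+17}$. There are at most $2^t\le p$ sets $J$. In total there are at most $p^{4m+19}$ requirements, so with positive probability all of them hold.
\end{proof}

From now on $r$ is such a tuple.

\begin{lemma}\label{lem:extract}
Suppose that $S$ $\eps$-wins at a position of level $i$ with seeds $r$, current form $f$, and entries $w,z,c$. Then there are $J\subseteq[t]$ with $|J|=u$, a vector $x\in P_i$, and a sequence $\blam\in\Lambda^{h-i}$ such that:
\begin{enumerate}
\item[(E1)] $w_j=H_{r_j}(x)$ for all $j\in J$;
\item[(E2)] $f(x)=c$;
\item[(E3)] $z_j+H_{r_j}(L_i(x,\blam))\in Z$ for all $j\in J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use downward induction on $i$. For $i=h$, let $x$ be the winning move $\xi$. Then (E1) and (E2) hold because the move is legal. At least an $\eps$ fraction of the pairs $(j,s)$ satisfy $H^b_s(z_j)\in S$. Those among them with $z_j\notin Z$ make up at most an $\eps/2$ fraction of all the pairs. So $z_j\in Z$ for at least $\eps t/2\ge u$ indices $j$, and any $u$ of them give (E3).

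Now let $i<h$, and let $(w^0,w^1,g)$ be a winning move. The inductive hypothesis applies to the outcomes of at least $\eps k\ge4\cdot 2^t$ challenges. Hence there is a set $\Lambda'$ of four challenges for which it yields the same set $J$. For $\lambda\in\Lambda'$, let $y_\lambda\in P_{i+1}$ and $\blam_\lambda$ be the vector and the sequence that it yields. Pick two challenges in $\Lambda'$, and let $x$ be the vector that satisfies $x[\lambda]=y_\lambda$ for both. Then $x\in C_i$.

First we prove (E1). For $j\in J$ and for both chosen challenges, (E1) at the outcome reads
\[
(1-\lambda)H_{r_j}(x^0)+\lambda H_{r_j}(x^1)=(1-\lambda)w^0_j+\lambda w^1_j .
\]
Both sides are affine in $\lambda$, so $H_{r_j}(x^0)=w^0_j$ and $H_{r_j}(x^1)=w^1_j$. Since $x=x^0+X^{\ell_{i+1}}x^1$, equation~\eqref{eq:split} gives $H_{r_j}(x)=w_j$.

Next we prove (E2). For each of the four $\lambda\in\Lambda'$, the vectors $x[\lambda]$ and $y_\lambda$ belong to $V_{i+1}$. At every seed $r_j$ with $j\in J$, both have the fingerprint $(1-\lambda)w^0_j+\lambda w^1_j$. By (S2) they are equal. So (E2) at the outcomes gives $g(\lambda)=f[\lambda](x[\lambda])=g_{f,x}(\lambda)$ at four points. Both polynomials have degree at most $3$, hence $g=g_{f,x}$, and~\eqref{eq:sumcheck} gives $c=g(0)+g(1)=f(x)$.

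For (E3), take $\lambda\in\Lambda'$ and $j\in J$, and let $z'_j$ be the entry of the outcome. By~\eqref{eq:ledger}, (E1), and~\eqref{eq:update},
\[
z_j+H_{r_j}\bigl(L_i(x,(\lambda,\blam_\lambda))\bigr)=z'_j+H_{r_j}\bigl(L_{i+1}(y_\lambda,\blam_\lambda)\bigr),
\]
and the right-hand side lies in $Z$ by (E3) at the outcome. So (E3) holds for each of the four sequences $(\lambda,\blam_\lambda)$.

It remains to show that $x\in P_i$. Two of these sequences form a fork $F$. When we subtract the two instances of (E3), the term $z_j$ cancels, and we get $H_{r_j}(\Delta_F(x))\in Z-Z$ for all $j\in J$. Since $x\in C_i$, property (S1) implies that $x\in P_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}(ii)]
Suppose that $S$ $\eps$-wins $\Gamma$, and let $w$ be a winning move at the starting position $r$. For at least $\eps p$ values of $\theta$, Lemma~\ref{lem:extract} gives a set $J$ and a vector $x\in P_0$ such that $f^\theta(x)=c^\theta$ and $H_{r_j}(x)=w_j$ for $j\in J$. By (S2), the set $J$ determines $x$, so at most $2^t$ vectors occur. By~\eqref{eq:prime}, one of them occurs for more than $M$ values of $\theta$. For this $x$, the polynomial $\sum_\nu\theta^\nu(f_\nu(x)-e_\nu)$ in $\theta$ has degree below $M$ and more than $M$ roots. All its coefficients vanish, so $x$ is an exact cover.
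\end{proof}

\section{Agents with Equal Speeds}\label{sec:restricted}

The projects of Section~\ref{sec:unrelated} contain tasks that are short for one agent and long for another. We now turn to restricted instances with two task lengths. By~\cite{CKL} and Proposition~\ref{prop:trivial}, they have a $(2-\eps_0,n_+)$-approximation for an absolute constant $\eps_0>0$. Hence any hardness at deadline factors close to $2$ must come from the budget.

\begin{theorem}\label{thm:restricted}
Fix $\eps,\delta\in(0,1)$ and $a>0$, and consider restricted instances with two task lengths and unit salaries. Unless $\Ptime=\NP$, they have no $(2-\eps,\,\log^a(n+q))$-approximation. Unless NP has quasi-polynomial algorithms, they have no $(2-\eps,\,2^{\log^{1-\delta}(n+q)})$-approximation.
\end{theorem}

To use Lemma~\ref{lem:project}(c) we need a game with a single round, and we obtain it from \textsc{Label Cover}. An instance of this problem consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a partial map $\pi_e\colon\Sigma\to\Sigma$ for every edge. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The \emph{value} is the largest fraction of edges satisfied by one labeling. We write $R\ge|E|+|\Sigma|$ for the size of the instance, and we use two known results.
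\begin{enumerate}
\item[(L1)] For every $a>0$ it is NP-hard to distinguish value $1$ from value at most $\log^{-a}R$ (Dinur and Steurer~\cite[Corollary~1.4]{DS}, building on~\cite{MR}).
\item[(L2)] For every $\delta\in(0,1)$, distinguishing value $1$ from value at most $2^{-\log^{1-\delta}R}$ is NP-hard under quasi-polynomial reductions (the PCP theorem~\cite{ALMSS} with parallel repetition~\cite{Raz}).
\end{enumerate}
The following lemma adapts the agreement argument of Feige~\cite{Fei} and Moshkovitz~\cite{Mos}. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:label}
Fix $\eps\in(0,1)$ and let $t=\lceil2/\eps\rceil$. From a \textsc{Label Cover} instance one can construct in polynomial time a challenge game in which every move is final and has $t$ challenges. If the value is $1$, some set of $|E|$ tokens supports a plan. If a set of at most $K|E|$ tokens $\eps$-wins the game, the value is at least $1/(4t^4K^2)$.
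\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}]
Apply Lemma~\ref{lem:label} with $\eps/2$, and take the project $I_1$ with $v=2W|E|$. It is restricted, it has two task lengths and unit salaries, and $\log(n+q)=O(\log R)$. If the value is $1$, there is a feasible team. Conversely, a team of makespan at most $2-\eps$ and cost at most $\beta v$ gives a set of at most $4\beta|E|/\eps$ tokens that $(\eps/2)$-wins. The value is then $\Omega(\beta^{-2})$, with a constant depending only on $\eps$. Thus the first approximation would solve the problem in (L1) with exponent $2a+1$, and the second would solve the problem in (L2) with $\delta/2$.
\end{proof}

\section{Conclusions}

We studied how closely a client can meet a deadline and a budget at the same time when agents charge fixed salaries. If $\Ptime\ne\NP$, then among all the guarantees with a constant deadline factor and a subpolynomial budget factor, the pair $(2,1+\ln q)$ of Khuller, Li, and Saha is optimal in the first coordinate and asymptotically optimal in the second. Every winning team in the games of~\cite{SRD} is feasible, so the same limits apply to computing winning teams approximately in the project salary model.

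Two questions remain open. For restricted instances we do not prove a polynomial lower bound; by Lemma~\ref{lem:label}, it would follow from the Projection Games Conjecture~\cite{Mos}. We also prove nothing about hourly salaries, for which a $(2,1)$-approximation is known~\cite{ST}. Our reductions depend on an agent being paid once for many tasks, and they do not show that improving this factor $2$ is NP-hard.

\begin{thebibliography}{99}
\small

\bibitem{ABMP} M.~Alekhnovich, S.~Buss, S.~Moran, and T.~Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. \emph{J. Symbolic Logic}, 66(1), 2001.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem{APV} Y.~Azar, D.~Panigrahi, and O.~Vardi. Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.

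\bibitem{BCG} M.~Bateni, M.~Charikar, and V.~Guruswami. MaxMin allocation via degree lower-bounded arborescences. In \emph{STOC}, 2009.

\bibitem{BCCGP} J.~Bootle, A.~Cerulli, P.~Chaidos, J.~Groth, and C.~Petit. Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. In \emph{EUROCRYPT}, 2016.

\bibitem{CCK} D.~Chakrabarty, J.~Chuzhoy, and S.~Khanna. On allocating goods to maximize fairness. In \emph{FOCS}, 2009.

\bibitem{CKL} D.~Chakrabarty, S.~Khanna, and S.~Li. On $(1,\epsilon)$-restricted assignment makespan minimization. In \emph{SODA}, 2015.

\bibitem{DSa} I.~Dinur and S.~Safra. On the hardness of approximating label-cover. \emph{Inform. Process. Lett.}, 89(5), 2004.

\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014. arXiv:1305.1979.

\bibitem{Fei} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

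\bibitem{GR} V.~Guruswami and A.~Rudra. Explicit codes achieving list decoding capacity: error-correction with optimal redundancy. \emph{IEEE Trans. Inform. Theory}, 54(1), 2008.

\bibitem{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56(4), 2009.

\bibitem{JR} K.~Jansen and L.~Rohwedder. A quasi-polynomial approximation for the restricted assignment problem. \emph{SIAM J. Comput.}, 49(6), 2020.

\bibitem{Karp} R.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.

\bibitem{KLS} S.~Khuller, J.~Li, and B.~Saha. Energy efficient scheduling via partial shutdown. In \emph{SODA}, 2010. arXiv:0912.1329.

\bibitem{LST} J.~K. Lenstra, D.~Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Programming}, 46, 1990.

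\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM}, 39(4), 1992.

\bibitem{Mos} D.~Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. \emph{Theory of Computing}, 11, 2015.

\bibitem{MR} D.~Moshkovitz and R.~Raz. Two-query PCP with subconstant error. \emph{J. ACM}, 57(5), 2010.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem{ST} D.~Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Programming}, 62, 1993.

\bibitem{SRD} P.~Skowron, K.~Rzadca, and A.~Datta. Cooperation and competition when bidding for complex projects: centralized and decentralized perspectives. arXiv:1402.2970, 2014.

\bibitem{Sve} O.~Svensson. Santa Claus schedules jobs on unrelated machines. \emph{SIAM J. Comput.}, 41(5), 2012.

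\bibitem{Uma} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{FOCS}, 1999.

\bibitem{VW} J.~Verschae and A.~Wiese. On the configuration-LP for scheduling on unrelated machines. \emph{J. Scheduling}, 17(4), 2014.

\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{app:proofs}

\begin{recoverystub}
Let $m$, $B\le p$, and $D\le p-1$ be positive integers, and let $A\subseteq\F^m$ with $|A|<B^m$. Fewer than $p^m$ polynomials $y$ of degree below $D$ satisfy $H^m_r(y)\in A$ for at least $mBD$ seeds $r$.
\end{recoverystub}
\begin{proof}
The polynomials over $\F$ in $m$ variables, of degree below $B$ in each variable, form a space of dimension $B^m>|A|$. So some nonzero $Q$ in this space vanishes on $A$. If $y$ is as in the statement, then
\[
Q\bigl(y(X),y(\gamma X),\dots,y(\gamma^{m-1}X)\bigr)
\]
has degree below $mBD$ and at least $mBD$ roots, so it is the zero polynomial.

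Let $\zeta$ be an element of the algebraic closure of $\F$ with $\zeta^{p-1}=\gamma$. Then $\zeta^{p^i}=\gamma^i\zeta$ for all $i\ge0$. Thus $\zeta$ has $p-1$ distinct conjugates over $\F$, and the map $y\mapsto y(\zeta)$ is injective on polynomials of degree below $p-1$. Moreover, $y(\gamma^i\zeta)=y(\zeta)^{p^i}$. Substituting $X=\zeta$ above, we see that $y(\zeta)$ is a root of
\[
Q\bigl(Y,Y^p,\dots,Y^{p^{m-1}}\bigr).
\]
Since $B\le p$, distinct monomials of $Q$ become distinct powers of $Y$, all with exponents below $p^m$. So this polynomial is nonzero and has fewer than $p^m$ roots.
\end{proof}

\begin{labelstub}
Fix $\eps\in(0,1)$ and let $t=\lceil2/\eps\rceil$. From a \textsc{Label Cover} instance one can construct in polynomial time a challenge game in which every move is final and has $t$ challenges. If the value is $1$, some set of $|E|$ tokens supports a plan. If a set of at most $K|E|$ tokens $\eps$-wins the game, the value is at least $1/(4t^4K^2)$.
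\end{labelstub}
\begin{proof}
We discard isolated vertices. The set of tokens is $E\times\Sigma$, and the token $(e',\sigma)$ stands for the claim that the left end of $e'$ has label $\sigma$. A \emph{probe} at a right vertex $y$ is a pair $(e,e')$ of edges, possibly equal, such that $e$ is incident to $y$ and $e'$ has the same left end as $e$.

A position consists of a right vertex and $t$ probes $(e_1,e'_1),\dots,(e_t,e'_t)$ at it, and every position is a starting position. A move is a tuple $(\sigma_1,\dots,\sigma_t)$ of labels such that all the values $\pi_{e_j}(\sigma_j)$ are defined and equal. Its $j$-th challenge has the outcome $(e'_j,\sigma_j)$. If a labeling satisfies all the edges, then playing according to it is a plan, supported by the $|E|$ tokens that agree with the labeling.

Suppose that $S$ $\eps$-wins and $|S|\le K|E|$. Let $S(e')=\{\sigma:(e',\sigma)\in S\}$, and call this list \emph{short} if it has at most $2tK$ labels. A \emph{random probe} at $y$ is obtained by choosing $e$ uniformly among the edges at $y$, and then $e'$ uniformly among the edges at the left end of $e$. Draw $y$ with probability proportional to its degree, and draw $t$ independent random probes at $y$. Each $e_j$, and hence each $e'_j$, is uniform in $E$. By Markov's inequality, all $t$ lists $S(e'_j)$ are short with probability at least $1/2$.

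Since $\eps t\ge2$, at every position there are two indices $j\neq j'$ and labels $\sigma\in S(e'_j)$ and $\sigma'\in S(e'_{j'})$ with $\pi_{e_j}(\sigma)=\pi_{e_{j'}}(\sigma')$. There are fewer than $t^2/2$ pairs of indices. By symmetry, with probability at least $1/t^2$ the lists of the first two probes are short and contain such labels.

We now label the vertices independently. A left vertex picks a uniform incident edge $e'$ and takes a uniform label from $S(e')$. A right vertex picks a random probe $(e,e')$ and a uniform $\sigma\in S(e')$, and takes the label $\pi_e(\sigma)$. If the list is empty or the image is undefined, the vertex takes an arbitrary label. For a uniform edge $e_1$, this edge and the edges picked by its two ends are distributed as the first two probes above. Hence $e_1$ is satisfied with probability at least $t^{-2}(2tK)^{-2}$, and some labeling satisfies at least this fraction of the edges.
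\end{proof}

\end{document}
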